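# Robust Noise-Blind Recovery of Sparse Signals in Every Noise Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $S$-sparse vectors in $\mathbb R^N$ from $M$ linear measurements when the noise level is unknown and the noise is measured in an arbitrary norm. The columns of the measurement matrix must lie in the unit ball of that norm. We show that, for every norm, there is a random matrix with which the rLASSO is stable and robust in $\ell_2$ once $M\ge C S\ln(eN/S)$. All constants are independent of the norm. The robustness constant of the null space property tends to its least possible value $1$ as $M/(S\ln(eN/S))$ grows. This follows from a version of Gordon's escape theorem that holds in every normed space.

For the $\ell_1$ error the best guarantee depends on the norm. When $M=O(S\ln(eN/S))$, we prove that the rLASSO with a suitable matrix matches every matrix and decoder with a bounded stability constant, up to constant factors in sparsity and noise amplification. In the same regime and up to the same factors, a vector balancing condition characterizes the norms that allow a bounded tuning parameter. The nuclear norm on $n\times n$ matrices is such a norm for $S\le cn$.

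## 1 Introduction

We want to estimate an almost sparse $x\in\mathbb R^N$ from $y=Ax+e\in\mathbb R^M$ without knowing the size of $e$. Basis pursuit does this if $A$ has a quotient property [4], and the square root LASSO [2] needs no such property. Petersen and Jung [1] extended the latter to the decoder
$$
\operatorname*{argmin}_{z\in\mathbb R^N}\ \|z\|_1+\lambda\|y-Az\|, \tag{rLASSO}
$$
where $\|\cdot\|$ is any norm. They showed that it is stable and robust exactly when $A$ has a null space property and $\lambda$ exceeds a threshold determined by $A$, $S$ and the norm.

Their theory covers all norms, but they bound the threshold and the error in only two cases. For the $\ell_2$ norm they use Gaussian matrices, where $\lambda\asymp\sqrt S$ works with enough measurements. For the $\ell_1$ norm they use expanders [7], where $\lambda=3$ works. This leaves three questions.

1. Does every norm admit a good matrix with the usual $S\ln(eN/S)$ rows?
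2. Which norms admit a tuning parameter that does not grow with $S$?
3. Can another decoder be much more robust than the rLASSO for some norm?

The closest recovery results that we know concern $\ell_p$ norms. Dirksen, Lecué and Rauhut [5] proved robust null space properties with respect to $\ell_p$ for many matrices with independent entries. Abdalla [8] treated sparse Bernoulli matrices for $p=1$. A two-sided restricted isometry in $\ell_p$, with $1<p<\infty$ and $p\ne2$, needs roughly $S^p$ rows [6]. General norms on the signal, as opposed to the noise, are studied in [9].

For a general norm, the Gaussian estimates of Gordon [10] and Schechtman [11] apply to sets whose squared width is below the Dvoretzky dimension. This dimension can be as small as $\ln M$. The one-sided estimates of Klartag and Vershynin [12] also involve a parameter of the norm. Bounds independent of the norm are known for one fixed vector, by Gluskin and Milman [13]. They are also known for injective matrices, through the proportional Dvoretzky–Rogers factorization [15, 16]. Neither gives a uniform guarantee when $N\gg M$.

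### Our Contribution

We answer the first question for all norms. Theorem 3.1 is an escape theorem in which only $M$ and a Gaussian width appear. Theorem 3.2 deduces that the rLASSO amplifies noise by at most $2+o(1)$ in $\ell_2$ as $M/(S\ln(eN/S))\to\infty$. No decoder can do better than $1$.

We answer the other two questions, up to constant factors, when $M=O(S\ln(eN/S))$. A bounded tuning parameter is impossible if among any $N$ vectors of the unit ball there are $S$ with a signed sum of norm $o(S)$. Theorem 4.1 shows that this is the only obstruction. Elton's theorem [17] combined with an expander gives such a statement with the sparsity divided by a factor of order $\ln(eN/S)$, and we remove this loss. Theorem 4.2 deduces that no decoder with a bounded stability constant is substantially more robust than the rLASSO, even if it is told the noise level.

Our results assert the existence of matrices, and we do not analyze the cost of constructing them. We do not know whether the upper bound on $M$ in Section 4 is necessary.

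## 2 Preliminaries

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^M$ with unit ball $K$, and $K^\circ$ is the unit ball of the dual norm. We write $B$ for the Euclidean unit ball and $|\cdot|$ for volume or cardinality. The number $\mathcal N(U,V)$ is the least number of translates of $V$ that cover $U$. The Gaussian width is $\ell(W)=\mathbb E\sup_{v\in W}\langle g,v\rangle$, where $g$ is a standard Gaussian vector.

For $1\le S\le N$, let $\Sigma_S$ be the set of $S$-sparse vectors and $d_1(x,\Sigma_S)$ the $\ell_1$ distance from $x$ to it. The restriction of $v$ to an index set $T$ is $v_T$.

Scaling up $A$ makes any noise harmless, so a normalization is needed. We call $A$ **normalized** if all its columns lie in $K$, that is, if $\|Ax\|\le\|x\|_1$ for all $x$. The expander matrices in [1] are normalized, and the Gaussian ones are approximately so.

**Definition 2.1.** A map $Q$ is an *$\ell_q$-stable robust decoder* ($\ell_q$-SRD) of order $S$ for $A$ with constants $C,D$ if
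$$\|Q(y)-x\|_q\le CS^{1/q-1}d_1(x,\Sigma_S)+D\|y-Ax\|\qquad\text{for all }x,y .$$
A map $Q(y,\nu)$ is an *informed $\ell_q$-decoder* of order $S$ with these constants if
$$\|Q(y,\nu)-x\|_q\le CS^{1/q-1}d_1(x,\Sigma_S)+D\nu\qquad\text{whenever }\|y-Ax\|\le\nu .$$
We call $C$ the stability constant and $D$ the noise amplification.

Every SRD is an informed decoder that ignores $\nu$.

**Definition 2.2** ([3, Definition 4.21]). The matrix $A$ has the *$\ell_q$-robust null space property* ($\ell_q$-RNSP) of order $S$ with constants $\rho\in[0,1)$ and $\tau$ if
$$\|v_T\|_q\le\rho S^{1/q-1}\|v_{T^c}\|_1+\tau\|Av\|\qquad\text{for all } v \text{ and } |T|\le S .$$

**Theorem 2.3** ([1, Section 3.1]). *If $A$ has this property and $\lambda>\tau S^{1-1/q}$, then every selection of minimizers of the rLASSO is an $\ell_q$-SRD of order $S$. For $q=1$, $\rho=1/2$ and $\lambda=4\tau/3$, one can take $C=6$ and $D=8\tau$.*

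The following vector balancing constant limits the tuning parameter:
$$\beta(S,N)=\max_{a_1,\dots,a_N\in K}\ \min_{|T|=S,\ s\in\{\pm1\}^T}\Big\|\sum_{j\in T}s_ja_j\Big\| .$$

**Proposition 2.4.** *Let $A$ be normalized.*

1. *Every informed decoder has $D\ge1$, and every RNSP has $\tau\ge1$.*
2. *If every $x\in\Sigma_S$ minimizes the rLASSO with $y=Ax$, then $\lambda\ge S/\beta(S,N)$. For the Euclidean norm this gives $\lambda\ge\sqrt S$.*

We give the proof in Section 5.

## 3 Recovery in $\ell_2$ for an Arbitrary Noise Norm

### 3.1 Escape Through the Mesh

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every norm on $\mathbb R^M$ and every $\varepsilon\in(0,1)$ there is a symmetric log-concave probability measure $\mu_\varepsilon$ on $K$ such that the following holds. Let $N$ be arbitrary and let $W$ be a subset of the Euclidean unit sphere of $\mathbb R^N$ with*
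$$M\ge C_0\,\varepsilon^{-9}\,\ell(W)^2 .$$
*If $A\in\mathbb R^{M\times N}$ has independent columns with law $\mu_\varepsilon$, then*
$$\mathbb P\Big[\inf_{v\in W}\|Av\|\ge1-\varepsilon\Big]\ge1-3e^{-\varepsilon^2M/32}.$$

We give the proof in Subsection 6.1. The measure is a Gaussian conditioned on $K$. The constant $1$ cannot be increased for any norm, because $W$ may contain a coordinate vector. We have not optimized the power of $\varepsilon$.

### 3.2 Recovery Guarantee

**Theorem 3.2.** *There is an absolute constant $C_0'$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb R^M$, let $\varepsilon\in(0,1/6]$, and assume*
$$M\ge C_0'\,\varepsilon^{-11}S\ln(eN/S).$$
*With probability at least $1-3e^{-\varepsilon^2M/32}$, the normalized matrix $A$ of Theorem 3.1 satisfies both of the following statements.*

1. *It has the $\ell_2$-RNSP of order $S$ with $\rho=\frac{\varepsilon}{1-2\varepsilon}$ and $\tau=\frac1{1-2\varepsilon}$.*
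2. *For all $x$ and $y$, every minimizer $x^\#$ of the rLASSO with $\lambda=\sqrt S/\varepsilon$ obeys*
$$\|x^\#-x\|_2\le\frac{2}{1-3\varepsilon}\Big(\frac{\varepsilon}{\sqrt S}\,d_1(x,\Sigma_S)+\|y-Ax\|\Big).$$

We give the proof in Subsection 6.2.

For example, $\lambda=6\sqrt S$ gives $C=2/3$ and $D=4$ in every norm. The order $S\ln(eN/S)$ is necessary even without noise [3, Chapter 11]. By Proposition 2.4, the value of $\tau$ is asymptotically optimal for each norm. The noise amplification is asymptotically within a factor $2$ of that of any normalized matrix and any informed decoder.

By Theorem 2.3, every $\lambda>\sqrt S/(1-2\varepsilon)$ gives an SRD for this matrix. For the Euclidean norm no normalized matrix allows $\lambda<\sqrt S$. So the Euclidean norm asymptotically needs the largest tuning parameter of all norms.

## 4 Recovery in $\ell_1$ and the Size of the Tuning Parameter

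### 4.1 Norms That Allow a Bounded Tuning Parameter

By Proposition 2.4, a bounded $\lambda$ requires $\beta(S,N)$ to be of order $S$. This condition involves only vectors with exactly $S$ nonzero entries of equal modulus. The vectors that witness it need not have any null space property. Nevertheless, the condition is sufficient.

**Theorem 4.1.** *For $\delta\in(0,1]$ and $H\ge1$ there is $c=c(\delta,H)\in(0,1)$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb R^M$, let $M\le HS\ln(eN/S)$, and let $a_1,\dots,a_N\in K$ satisfy*
$$\Big\|\sum_{j\in T}s_ja_j\Big\|\ge\delta S\qquad\text{for all }|T|=S\text{ and }s\in\{\pm1\}^T. \tag{1}$$
*Then there is $A\in\mathbb R^{M\times N}$ with columns in $\operatorname{conv}\{\pm a_j\}$ that has the $\ell_1$-RNSP of every order at most $cS$, with $\rho=1/2$ and $\tau=1/c$.*

We give the proof in Subsection 7.1.

Thus, if $\beta(S,N)\ge\delta S$ in this regime, the rLASSO with the constant $\lambda=4/(3c)$ is an $\ell_1$-SRD of order $\lfloor cS\rfloor$ for a normalized matrix, with constants $6$ and $8/c$.

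### 4.2 Comparison with All Decoders

For $q>1$ it is easy to compare the rLASSO with other decoders. An $\ell_q$-SRD of order $S$ has $Q(0)=0$. Taking $y=0$ in Definition 2.1 gives the $\ell_q$-RNSP of order $S'\le S$ with $\tau=D$ and $\rho=C(S'/S)^{1-1/q}$, provided that this number is below $1$.

For $q=1$, lowering the order does not help. Suppose that $\ker A$ is spanned by $(2,\frac1{N-1},\dots,\frac1{N-1})$. Then $A$ has an $\ell_1$-SRD of order $\lfloor N/4\rfloor$ with an absolute stability constant [18, 19]. Yet the rLASSO fails to recover the first coordinate vector for every $\lambda$. The matrix has to be changed, and this can be done without enlarging its columns.

**Theorem 4.2.** *For $C\ge0$ and $H\ge1$ there is $c=c(C,H)>0$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb R^M$ and let $M\le HS\ln(eN/S)$. Suppose that some normalized $A_0\in\mathbb R^{M\times N}$ has an informed $\ell_1$-decoder of order $S$ with constants $C$ and $D$.*

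*Then there is a normalized $A\in\mathbb R^{M\times N}$ such that, for all $x$, $y$ and $1\le S'\le cS$, every minimizer of the rLASSO with $\lambda=4D/(3c)$ obeys*
$$\|x^\#-x\|_1\le6\,d_1(x,\Sigma_{S'})+\frac{8D}{c}\,\|y-Ax\| .$$

We give the proof in Subsection 7.2. The constant $c$ does not depend on $D$, which may grow with $S$. Nothing is assumed about the running time of the competing decoder.

### 4.3 The Nuclear Norm

**Corollary 4.3.** *There is an absolute $c>0$ with the following property. Let the measurement space be $\mathbb R^{n\times n}$ with the nuclear norm. If $S\le cn$ and $S\ln(eN/S)\le cn^2$, then some normalized $A\in\mathbb R^{n^2\times N}$ has the $\ell_1$-RNSP of order $S$ with $\rho=1/2$ and $\tau=1/c$.*

*Conversely, for every $S$, exact recovery of $\Sigma_S$ by the rLASSO with a normalized matrix requires $\lambda\ge\sqrt{S/n}$.*

We give the proof in Subsection 7.3.

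This example cannot be obtained by placing an expander in a copy of $\ell_1^k$. When $S$ and $\ln N$ are of order $n$, an expander needs $k$ of order $n^2$. The nuclear norm contains $\ell_1^k$ with bounded distortion only for $k=O(n)$.

## 5 Proofs of Section 2

**Proof of Proposition 2.4.** Let $e_1$ be the first coordinate vector. Both $x=e_1$ and $x=-e_1$ are admissible for $y=0$ and $\nu=1$, so $2\le2D$. Taking $v=e_1$ in the RNSP gives $\tau\ge1$.

Choose $x$ with exactly $S$ nonzero entries, all equal to $\pm1$, such that $\|Ax\|\le\beta(S,N)$. Comparing $x$ with $z=0$ gives $S\le\lambda\|Ax\|$. In the Euclidean case, averaging the squared norm over the signs gives $\beta(S,N)\le\sqrt S$. ∎

## 6 Proofs of Section 3

We use the following known results here and in Section 7.

**(F1) Regular ellipsoids** (Pisier [20, Chapter 7]). There is an absolute $C_P\ge1$ such that every symmetric convex body $K\subset\mathbb R^M$ satisfies, after a linear change of coordinates,
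$$\max\{\mathcal N(K,tB),\ \mathcal N(B,tK),\ \mathcal N(B,tK^\circ)\}\le e^{C_PM/t}\qquad\text{for all }t\ge1 .$$
Theorems 3.1 and 4.1 are invariant under such changes, so we work in these coordinates.

**(F2) Symmetric convex sets** (Anderson, Prékopa [21]). An even log-concave measure gives a symmetric convex set at least as much mass as any of its translates. Marginals of even log-concave functions are even and log-concave, hence maximal at the origin.

**(F3) Concentration** ([22, Chapter 5]). Let $X$ be a centered Gaussian vector with covariance $s^2\mathrm{Id}$, conditioned on a convex set of positive measure. Every Lipschitz function $f$ satisfies
$$\mathbb E e^{f(X)-\mathbb Ef(X)}\le e^{s^2\operatorname{Lip}(f)^2/2}.$$
In particular, if the set is symmetric, then $\mathbb Ee^{\langle X,x\rangle}\le e^{s^2\|x\|_2^2/2}$.

**(F4) Sudakov's inequality** ([23, Section 7.4]). There is an absolute $c_S\in(0,1]$ such that $\ell(W)\ge c_Sr\sqrt{\ln\mathcal N(W,rB)}$ for all $r>0$.

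**(F5) Talagrand's comparison inequality** ([23, Section 8.6]). Let $0\in U\subset rB$. Suppose that $X_0=0$ and $\mathbb Ee^{s(X_p-X_{p'})}\le e^{s^2\|p-p'\|_2^2/2}$ for all $s\in\mathbb R$ and $p,p'\in U$. Then $\sup_U|X_p|\le C_T(\ell(U)+xr)$ with probability at least $1-2e^{-x^2}$, where $C_T$ is absolute.

### 6.1 Proofs of Subsection 3.1

The following estimate is essentially that of Gluskin and Milman [13]. We derive it from the sharp Young inequality, which was used for two summands in [14].

**Lemma 6.1.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^M$ with densities bounded by $h$. Let $\|v\|_2=1$ and $s\in(0,1)$. If a Borel set $G$ satisfies $h|G|\le s^M$, then*
$$\mathbb P\Big[\sum_jv_jX_j\in G\Big]\le\big(se^{(1-s^2)/2}\big)^M\le e^{-(1-s)^2M}.$$

**Proof.** Discard the indices with $v_j=0$, and let $g_j$ be the density of $v_jX_j$. Put $b=1-s^2$. Choose exponents whose conjugates satisfy $1/p_j'=bv_j^2$ and $1/p'=b$. The sharp Young inequality [24] states that
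$$\|g_1*\dots*g_N\|_p\le\Big(Y_p^{-1}\prod_jY_{p_j}\Big)^M\prod_j\|g_j\|_{p_j},$$
where $Y_r^2=x^x(1-x)^{-(1-x)}$ with $x=1/r'$. Since $(1-x)^{-(1-x)}\le e^x$, we have
$$Y_p^{-2}\prod_jY_{p_j}^2\le e^b(1-b)^{1-b}\prod_j|v_j|^{2bv_j^2}.$$
Moreover $\|g_j\|_{p_j}\le(h|v_j|^{-M})^{bv_j^2}$, so the powers of $|v_j|$ cancel. By Hölder's inequality the probability is at most
$$(h|G|)^b\big(e^b(1-b)^{1-b}\big)^{M/2}\le\big(se^{(1-s^2)/2}\big)^M .$$
The second inequality of the lemma follows from $\ln s\le-(1-s)-(1-s)^2/2$. ∎

A net argument in the norm $\|\cdot\|$ would require an upper bound on $\|Aw\|$ in terms of $\|w\|_2$. No such bound is available with absolute constants. We instead control the approximation error in the Euclidean norm and show that it adds little volume.

**Proof of Theorem 3.1.** Put $t=16C_P/\varepsilon$, $\sigma^2=8t^2/\varepsilon$ and $r=\varepsilon/(4t)$. Let $\mu_\varepsilon$ have density proportional to
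$$\mathbf 1_K(x)\exp\big(-M\|x\|_2^2/(2\sigma^2)\big).$$
Gaussian measures restricted to a body in such a position also appear in [25].

By (F1) and (F2), $|K\cap tB|\ge e^{-\varepsilon M/16}|K|$. On $tB$ the exponential factor is at least $e^{-\varepsilon M/16}$. Hence the density is at most $h=e^{\varepsilon M/8}/|K|$.

Let $G=(1-\varepsilon)K+rB$. By (F1), the ball $rB$ is covered by at most $e^{\varepsilon M/16}$ translates of $\frac\varepsilon4K$. Therefore
$$(h|G|)^{1/M}\le e^{3\varepsilon/16}(1-3\varepsilon/4)\le e^{-9\varepsilon/16}\le1-\varepsilon/4 .$$
Lemma 6.1 gives
$$\mathbb P[Av\in G]\le e^{-\varepsilon^2M/16}\qquad\text{whenever }\|v\|_2=1. \tag{2}$$

Put $\zeta=r/(8C_T\sigma)$, which is an absolute multiple of $\varepsilon^{7/2}$. If $C_0$ is large enough, then $\ell(W)\le\zeta\sqrt M$. By (F4) there is then also a Euclidean $\zeta$-net $W_0\subset W$ with $\ln|W_0|\le\varepsilon^2M/32$. By (2), with probability at least $1-e^{-\varepsilon^2M/32}$ no $v_0\in W_0$ has $Av_0\in G$.

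Let $W_1=(W-W)\cap\zeta B$, and consider the process $\langle u,Aw\rangle$ for $u\in B\subset\mathbb R^M$ and $w\in W_1$. By independence of the columns and (F3), its increments are subgaussian with variance proxy
$$\frac{\sigma^2}M\|uw^{\mathsf T}-u'w'^{\mathsf T}\|_F^2\le\frac{2\sigma^2}M\big(\|\zeta u-\zeta u'\|_2^2+\|w-w'\|_2^2\big).$$
The index set $\zeta B\times W_1$ has radius at most $2\zeta$. Its width is at most $\zeta\sqrt M+2\ell(W)\le3\zeta\sqrt M$. By (F5) with $x=\sqrt M$,
$$\sup_{w\in W_1}\|Aw\|_2\le5\sqrt2\,C_T\sigma\zeta\le r$$
with probability at least $1-2e^{-M}$.

Suppose that both events hold. If some $v\in W$ had $\|Av\|<1-\varepsilon$, its net point would satisfy $Av_0\in(1-\varepsilon)K+rB=G$. This is excluded. ∎

### 6.2 Proofs of Subsection 3.2

**Proof of Theorem 3.2.** Let $W$ consist of the Euclidean unit vectors with $\|v\|_1\le\sqrt S/\varepsilon$. If $T$ indexes the $S$ entries of $g$ of largest modulus, then $\langle g,v\rangle\le(1+1/\varepsilon)\|g_T\|_2$ for $v\in W$. The standard bound $\mathbb E\|g_T\|_2=O(\sqrt{S\ln(eN/S)})$ shows that Theorem 3.1 applies. On its event,
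$$(1-\varepsilon)\|v\|_2\le\|Av\|+\varepsilon S^{-1/2}\|v\|_1\qquad\text{for all }v. \tag{3}$$
Indeed, the first summand suffices on the cone generated by $W$, and the second suffices outside it. Inserting $\|v\|_1\le\sqrt S\|v\|_2+\|v_{T^c}\|_1$ for $|T|\le S$ proves statement 1.

Now let $v=x^\#-x$, and let $T$ index the $S$ entries of $x$ of largest modulus. The triangle inequality gives
$$\|x\|_1-\|x^\#\|_1\le2d_1(x,\Sigma_S)+2\|v_T\|_1-\|v\|_1 .$$
Together with the minimality of $x^\#$, this yields
$$\|v\|_1+\lambda\|Av\|\le2d_1(x,\Sigma_S)+2\sqrt S\|v\|_2+2\lambda\|y-Ax\| .$$
Dividing by $\lambda=\sqrt S/\varepsilon$ and using (3) proves statement 2. ∎

## 7 Proofs of Section 4

### 7.1 Proofs of Subsection 4.1

We construct dual certificates for a random matrix whose columns are averages of a bounded number of recentered vectors $a_j$. Step 1 finds many $a_j$ that are short in a Euclidean seminorm. It uses the logarithmic Laplace transform in the manner of Klartag [26]. Steps 2 to 4 show that every large set of candidate certificates remains large under most additional constraints. Step 5 imposes the constraints one at a time, as in the analysis of the perceptron [27], and treats the large entries of a vector first.

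**Proof of Theorem 4.1.** Put $L=\ln(eN/S)$, so that $N=Se^{L-1}$.

**Reductions.** Appending zero coordinates to the $a_j$ and extending the norm changes neither (1) nor the conclusion. After doubling $H$ we may therefore assume
$$SL\le M\le HSL .$$
We may assume that $S$ exceeds any given function of $\delta$ and $H$, because the claim is void when $cS<1$.

The same can be assumed for $L$. Suppose that $L\le L_0(\delta,H)$. Elton's theorem [17] applies to any $S$ vectors of the unit ball whose random signed sum has expected norm at least $\delta S$. It provides a subset $I$ with
$$|I|\ge c_1S\qquad\text{and}\qquad\Big\|\sum_{j\in I}w_ja_j\Big\|\ge c_1\|w\|_1\quad\text{for all }w,$$
where $c_1=c_1(\delta)>0$.

Let $S'\le N/2$, and suppose that $|I|$ is at least a large absolute multiple of $S'\ln(eN/S')$. Then there is an expander matrix in $\mathbb R^{I\times N}$ with columns of $\ell_1$ norm one and the $\ell_1$-RNSP of order $S'$ with respect to $\ell_1$, with $\rho=1/2$ and $\tau=2$; see [1, Section 4.2] with $\theta=1/8$. Since $L\le L_0$, this allows $S'=\lfloor cS\rfloor$. Multiplying that matrix from the left by $(a_j)_{j\in I}$ proves the theorem in this case.

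From now on $S$ and $L$, and hence $M$, are large in terms of the following constants, which depend only on $\delta$ and $H$:
$$
\begin{gathered}
C_1=2C_P+\ln2,\qquad \kappa_0=\frac{\delta}{200H},\qquad t_0=\frac{C_P}{\kappa_0},\qquad \delta'=\frac{\delta}{10t_0},\qquad \eta=\frac{\kappa_0}{\ln(3t_0/\delta')},\\
V=4e^{C_1/\eta},\qquad t=\frac{c_S\delta'\sqrt{\kappa_0}}8,\qquad \kappa=\frac{t^2}{3VH},\qquad R=\frac{4C_P}\kappa,\\
\xi=\frac t6,\qquad u=\frac\xi V,\qquad \alpha=\frac{u\xi}4,\qquad \varepsilon=\frac t{8R},\qquad d=\Big\lceil\frac{96}{\alpha\varepsilon}\Big\rceil .
\end{gathered}
$$
Note that $\alpha<1/8$, $\kappa<1$ and $t<1<R$.

**Step 1. A large family of short vectors.** Let $\Psi(\theta)=\ln\sum_je^{\langle\theta,a_j\rangle}$. The map $\theta\mapsto\nabla\Psi(\theta)+8\theta/L$ is the gradient of a strictly convex function, so it is injective. It maps $\frac L8(K^\circ\cap B)$ into $K+B$. By (F1) and (F2),
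$$|K+B|\le(2e^{C_P})^M|B|\qquad\text{and}\qquad|K^\circ\cap B|\ge e^{-C_PM}|B| .$$
The change of variables formula therefore gives $\theta_*\in\frac L8K^\circ$ with
$$\det\Big(\mathrm{Id}+\frac L8\nabla^2\Psi(\theta_*)\Big)\le e^{C_1M}.$$

The Hessian is the covariance of the $a_j$ under the probability weights $p_j\propto e^{\langle\theta_*,a_j\rangle}$. These weights satisfy $e^{-L/4}\le Np_j\le e^{L/4}$. Put
$$z_j=\frac12\Big(a_j-\sum_ip_ia_i\Big)\in\operatorname{conv}\{\pm a_i\}\subset K .$$
Let $F$ be spanned by the eigenvectors of $\frac L8\nabla^2\Psi(\theta_*)$ with eigenvalue above $e^{C_1/\eta}$. Then $\dim F\le\eta M$. With $\Pi$ the orthogonal projection onto $F^\perp$,
$$\sum_jp_j\langle w,\Pi z_j\rangle^2\le\frac V{2L}\|w\|_2^2\qquad\text{for all }w .$$
By Markov's inequality, the set $J=\{j:\|\Pi z_j\|_2^2\le VM/L\}$ has $p$-mass at least $1/2$.

Let $Z$ be the family of the $2|J|$ vectors $\pm z_j$ with $j\in J$, counted with multiplicity. We have shown that
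$$|Z|\ge Ne^{-L/4},\qquad\|\Pi z\|_2^2\le\frac{VM}L\quad(z\in Z),\qquad\sum_{z\in Z}\langle w,z\rangle^2\le Ne^{L/2}\|w\|_2^2\quad(w\in F^\perp). \tag{4}$$
Let $\gamma$ be the centered Gaussian measure on $F^\perp$ with covariance $\mathrm{Id}/M$. We write $\gamma_\Theta$ for $\gamma$ conditioned on $\Theta$.

**Step 2. Every large subfamily is wide.** Let $E'\subset Z$ have at least $Se^{L/3}$ members, either all of the form $+z_j$ or all of the form $-z_j$. Let $m$ be its mean and put $k=\lfloor S/2\rfloor\ge S/3$. For a $k$-subset $T$ of $E'$, let $y_T\in K$ be the mean of $T$. We claim that
$$\gamma\Big\{\theta:\max_T\langle\theta,y_T-m\rangle<4t\Big\}\le e^{-4\kappa M}. \tag{5}$$

For a uniformly random $T$, (4) gives $\mathbb E\|\Pi(y_T-m)\|_2^2\le VM/(kL)\le3VH$. Hence at least half of all $T$ satisfy
$$\|\Pi(y_T-m)\|_2^2\le6VH. \tag{6}$$
Among these, choose a maximal collection $\mathcal T$ whose pairwise intersections have size at most $\delta k/4$. A random $k$-subset meets a fixed one in more than $\delta k/4$ members with probability at most $2^k(k/|E'|)^{\delta k/4}$. Thus
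$$|\mathcal T|\ge2^{-k-1}e^{\delta kL/12}\ge e^{\delta SL/50}\ge e^{4\kappa_0M}.$$

For distinct $T,T'\in\mathcal T$, the vector $2k(y_T-y_{T'})$ is a signed sum of vectors $a_j$ with distinct indices. Their number lies between $S-1-\delta S/4$ and $S$. Adding at most $\delta S/2$ further vectors and applying (1) gives $\|y_T-y_{T'}\|\ge\delta/2$.

We transfer this separation to $F^\perp$ by three covering estimates.

- By (F1), some Euclidean ball of radius $t_0$ contains at least $e^{3\kappa_0M}$ of the points $y_T$ with $T\in\mathcal T$.
- A ball of radius $t_0$ in $F$ is covered by at most $(3t_0/\delta')^{\eta M}=e^{\kappa_0M}$ balls of radius $\delta'$. So at least $e^{2\kappa_0M}$ of these points have their $F$-components in one ball of radius $\delta'$.
- By (F1), a Euclidean ball of radius $2\delta'$ is covered by at most $e^{\kappa_0M}$ translates of $\frac\delta5K$. Each translate contains at most one of the points.

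It follows that $\mathcal N(\{\Pi y_T:T\in\mathcal T\},\delta'B)\ge e^{\kappa_0M}$. By (F4), the function $\theta\mapsto\max_{T\in\mathcal T}\langle\theta,y_T-m\rangle$ has $\gamma$-mean at least $8t$. By (6), its squared Lipschitz constant on $F^\perp$ is at most $6VH$. Now (F3) gives (5).

**Step 3. The candidate certificates.** Define
$$\Theta_0=\Big\{\theta\in F^\perp\cap RK^\circ:\ \frac1{|Z|}\sum_{z\in Z}e^{uL\langle\theta,z\rangle}\le2e^{2\alpha L}\Big\}.$$
This set is symmetric and convex. For $\theta\in\Theta_0$ and $z\in Z$ we have $|\langle\theta,z\rangle|\le R$.

The Gaussian measure on $\mathbb R^M$ with covariance $\mathrm{Id}/M$ gives $2B$ mass at least $3/4$. By (F1) and (F2) it gives $RK^\circ$ mass at least $\frac34e^{-\kappa M/2}$. By (F2), the central section has the largest Gaussian measure among all sections parallel to $F^\perp$. Hence $\gamma(F^\perp\cap RK^\circ)\ge\frac34e^{-\kappa M/2}$.

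Conditioned on this section, (F3) and (4) give $\mathbb Ee^{uL\langle\theta,z\rangle}\le e^{u^2VL/2}=e^{2\alpha L}$ for $z\in Z$. By Markov's inequality,
$$\gamma(\Theta_0)\ge\tfrac38e^{-\kappa M/2}\ge e^{-\kappa M}. \tag{7}$$

We claim that every Borel set $\Theta\subset\Theta_0$ with $\gamma(\Theta)\ge e^{-3\kappa M}$ satisfies
$$\big|\{z\in Z:\gamma_\Theta(\langle\theta,z\rangle\ge2t)<2e^{-2L}\}\big|<e^{-\alpha L}|Z| . \tag{8}$$
Suppose not, and call the family on the left $E$. Let $E'\subset E$ consist of the members that carry the more frequent sign. By (4), $|E'|\ge Se^{L/3}$, so Step 2 applies to $E'$ and its mean $m$. For $\theta\in\Theta_0$, Jensen's inequality and the symmetry of $Z$ give
$$e^{-uL\langle\theta,m\rangle}\le\frac{|Z|}{|E'|}\,2e^{2\alpha L}\le4e^{3\alpha L}\le e^{u\xi L}.$$
Hence $\langle\theta,m\rangle\ge-\xi\ge-t$.

By (5), with $\gamma_\Theta$-probability at least $1/2$ some $k$-subset $T$ has $\langle\theta,y_T\rangle\ge3t$. All inner products are at most $R$, so at least $tk/R$ members of $T$ then have $\langle\theta,z\rangle\ge2t$. Since $|E|\le2N$,
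$$\frac1{|E|}\sum_{z\in E}\gamma_\Theta(\langle\theta,z\rangle\ge2t)\ge\frac{tS}{12RN}\ge2e^{-2L}.$$
This contradicts the definition of $E$ and proves (8).

**Step 4. Few constraints block few vectors.** Let $Z_0$ consist of the $z\in Z$ with $\gamma_{\Theta_0}(\langle\theta,z\rangle\ge2t)\ge2e^{-2L}$. This family is symmetric. By (7) and (8), $|Z_0|\ge|Z|/2$. Call $z\in Z_0$ *blocked for $\Theta$* if
$$\gamma_\Theta(\langle\theta,z\rangle\ge t)<e^{-2L}.$$
Let $1\le n\le\kappa S$, and let $\Theta\subset\Theta_0$ satisfy $\gamma_{\Theta_0}(\Theta)\ge e^{-2Ln}$. We claim that the family $E$ of vectors blocked for $\Theta$ obeys
$$|E|/|Z_0|\le(n/N)^{\alpha/24}. \tag{9}$$

By (7) and $SL\le M$, we have $\gamma(\Theta)\ge e^{-3\kappa M}$. So (8) gives the first bound
$$|E|/|Z_0|\le2e^{-\alpha L}\le e^{-\alpha L/2}. \tag{10}$$

For a second bound, assume that $E$ is not empty. Let $\varphi$ equal $0$ on $(-\infty,t]$, equal $1$ on $[2t,\infty)$, and be affine in between. Put
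$$f(\theta)=\frac1{|E|}\sum_{z\in E}\varphi(\langle\theta,z\rangle).$$
The mean of $f$ is at least $2e^{-2L}$ under $\gamma_{\Theta_0}$ and less than $e^{-2L}$ under $\gamma_\Theta$. By (4), $\operatorname{Lip}(f)^2\le Ne^{L/2}/(t^2|E|)$ on $F^\perp$. Jensen's inequality and (F3) give, for every $s>0$,
$$se^{-2L}\le\ln\mathbb E_{\gamma_\Theta}\exp\big(s(\mathbb E_{\gamma_{\Theta_0}}f-f)\big)\le2Ln+\frac{s^2\operatorname{Lip}(f)^2}{2M}.$$
Optimizing over $s$ yields $e^{-4L}\le4n\operatorname{Lip}(f)^2/S$. Hence $|E|\le4t^{-2}e^{11L/2}n$, and by (4),
$$|E|/|Z_0|\le e^{6L}n/N. \tag{11}$$
If $\ln(N/n)\le12L$, then (10) implies (9). Otherwise (11) does.

**Step 5. The matrix.** Draw $z_{j,i}$ for $j\le N$ and $i\le d$ independently and uniformly from $Z_0$. Let $A$ have the columns
$$b_j=\frac1d\sum_{i=1}^dz_{j,i}\in\operatorname{conv}\{\pm a_1,\dots,\pm a_N\}.$$
Let $S'$ be the largest number of the form $2^h-1$ with $dS'\le\kappa S$. Then $S'\ge\kappa S/(3d)$.

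A *pattern of size* $k=2^h-1\le S'$ consists of disjoint sets $I_1,\dots,I_h\subset\{1,\dots,N\}$ with $|I_i|=2^{i-1}$, together with a sign $s_j$ for each of their elements. The number of such patterns is at most
$$\prod_{i=1}^h\Big(\frac{2eN}{2^{i-1}}\Big)^{2^{i-1}}\le\Big(\frac{8eN}k\Big)^k .$$

For a fixed pattern, list the $dk$ vectors $s_jz_{j,i}$ block by block, in lexicographic order of $(j,i)$ within each block. They are independent and uniform on $Z_0$. Start with $\Theta=\Theta_0$ and go through the list:

- If the next vector $z$ is blocked for the current $\Theta$, record a *failure*.
- Otherwise, replace $\Theta$ by $\Theta\cap\{\theta:\langle\theta,z\rangle\ge t\}$.

At all times $\gamma_{\Theta_0}(\Theta)\ge e^{-2Ldk}$. By (9), each step fails with conditional probability at most $(dk/N)^{\alpha/24}$. The probability of more than $\varepsilon dk$ failures is therefore at most
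$$2^{dk}\Big(\frac{dk}N\Big)^{\alpha\varepsilon dk/24}\le\Big(\frac{dk}N\Big)^{\alpha\varepsilon dk/48}\le\Big(\frac{dk}N\Big)^{2k}.$$
The first inequality uses $dk/N\le e^{1-L}$ and that $L$ is large.

Summing over all patterns gives at most $\sum_k(8ed^2k/N)^k$. This is at most $1/3$, because $d^2k/N\le de^{1-L}$. So the following event has probability at least $2/3$:

> **(a)** Every pattern of size $k\le S'$ has at most $\varepsilon dk$ failures.

For each pattern of size $S'$, select a point $\theta$ of the final set $\Theta$ by a fixed rule. This set is not empty, and $\theta$ depends only on the samples $z_{j,i}$ with $j$ in the pattern.

Let $U$ be a set of $S'$ indices outside the pattern, with signs $s_j$. Since $\theta\in\Theta_0$ and $|Z_0|\ge|Z|/2$, the exponential Markov inequality gives
$$\mathbb P\Big[\sum_{j\in U}s_j\langle\theta,b_j\rangle>\xi S'\Big]\le\big(e^{-u\xi L}\cdot4e^{2\alpha L}\big)^{dS'}\le e^{-\alpha LdS'}\le e^{-5LS'}.$$
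There are at most $(8eN/S')^{2S'}\le e^{4LS'}$ choices of the pattern, of $U$ and of the signs. So the following event also has probability at least $2/3$:

> **(b)** For every pattern of size $S'$ and every set $U$ of at most $S'$ indices outside it, the selected point satisfies $\sum_{j\in U}|\langle\theta,b_j\rangle|\le\xi S'$.

Smaller sets $U$ are covered because $N\ge2S'$. Fix a realization that satisfies (a) and (b).

**Step 6. The null space property.** Let $v\in\mathbb R^N$. Order the indices so that $|v_{j_1}|\ge|v_{j_2}|\ge\cdots$, and put $T=\{j_1,\dots,j_{S'}\}$. Split $T$ in this order into blocks of sizes $1,2,4,\dots$, and choose signs with $s_jv_j=|v_j|$. Let $\theta$ be the point selected for this pattern.

For $k\le S'$, the indices $j_1,\dots,j_k$ lie in an initial pattern of size less than $2k$. The run for that initial pattern is the beginning of the run for the whole pattern. By (a), at most $2\varepsilon dk$ of the $dk$ vectors belonging to these indices fail. A failing vector has inner product at least $-R$ with $\theta$, and every other one has inner product at least $t$. Hence
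$$\sum_{i=1}^ks_{j_i}\langle\theta,b_{j_i}\rangle\ge k\big(t-2\varepsilon(t+R)\big)\ge\frac{kt}2\qquad\text{for all }k\le S' .$$
Summation by parts gives $\langle\theta,Av_T\rangle\ge\frac t2\|v_T\|_1$.

Split the remaining indices into consecutive groups of size $S'$, the last one possibly shorter. Every entry of $v$ in a group is at most $1/S'$ times the $\ell_1$ norm of $v$ on the preceding group, where $T$ precedes the first group. So (b) gives $|\langle\theta,Av_{T^c}\rangle|\le\xi\|v\|_1$.

Since $\theta\in RK^\circ$ and $\xi=t/6$, we conclude that
$$R\|Av\|\ge\langle\theta,Av\rangle\ge\frac t3\|v_T\|_1-\frac t6\|v_{T^c}\|_1 .$$
The set $T$ is the worst index set of size at most $S'$. Thus $A$ has the $\ell_1$-RNSP of every order at most $S'$, with $\rho=1/2$ and $\tau=3R/t$. ∎

### 7.2 Proofs of Subsection 4.2

**Proof of Theorem 4.2.** Let $v\in\Sigma_S$ and $w\in\mathbb R^N$. Both are admissible signals for $y=A_0v$ and $\nu=\|A_0v-A_0w\|$. The triangle inequality therefore gives $\|v-w\|_1\le C\|w\|_1+2D\nu$, and so
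$$\|v\|_1\le(C+1)\|w\|_1+2D\|A_0v-A_0w\| . \tag{12}$$
Since $D\ge1$, the formula
$$\|y\|'=\min_{w\in\mathbb R^N}\big(\|w\|_1+D\|y-A_0w\|\big)$$
defines a norm on $\mathbb R^M$. The columns of $A_0$ lie in its unit ball. By (12), they satisfy (1) for $\|\cdot\|'$ with $\delta=1/(C+2)$.

Apply Theorem 4.1 to this norm. It gives a matrix $A$ with the $\ell_1$-RNSP of every order at most $cS$ with respect to $\|\cdot\|'$, with $\rho=1/2$ and $\tau=1/c$. Here $c$ depends only on $C$ and $H$.

The columns of $A$ are convex combinations of signed columns of $A_0$, so $A$ is normalized for the original norm. Since $\|y\|'\le D\|y\|$, it has the RNSP with respect to $\|\cdot\|$ with $\tau=D/c$. Theorem 2.3 completes the proof. ∎

### 7.3 Proofs of Subsection 4.3

**Proof of Corollary 4.3.** Write $\|\cdot\|_*$ for the nuclear norm. We have $\|X\|_F\le\|X\|_*\le\sqrt n\|X\|_F$. Averaging over signs gives $\beta(S,N)\le\sqrt{nS}$, so the converse follows from Proposition 2.4. The same estimate gives the bound on copies of $\ell_1^k$ stated after the corollary.

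For the construction we may assume that $n$ is large. All constants below are absolute and positive. Let $n/2\le k\le n$, let $U$ be an $n\times k$ matrix of independent signs, and let $P$ be an orthogonal projection of rank $h$ on $\mathbb R^k$. Then $\mathbb E\|UP\|_F^2=nh$. Comparison with a Gaussian matrix by Jensen's inequality gives
$$\mathbb E\operatorname{tr}\big((PU^{\mathsf T}UP)^2\big)\le(\pi/2)^2nh(n+h+1).$$
Hölder's inequality for the singular values yields $\mathbb E\|UP\|_*\ge2c_1h\sqrt n$. The function $U\mapsto\|UP\|_*$ is convex and $\sqrt h$-Lipschitz in the Frobenius norm. Such functions of independent signs have subgaussian deviations at scale $\sqrt h$, by Talagrand's inequality [22, Chapter 4]. Hence
$$\mathbb P\big[\|UP\|_*<c_1h\sqrt n\big]\le C_2e^{-c_2hn}. \tag{13}$$

First take $P=\mathrm{Id}$. Outside the event in (13), the identity $\|U\|_F^2=nk$ forces at least $c_1^2k/4$ singular values of $U$ to be at least $c_1\sqrt n/2$. Let $P$ project onto the corresponding right singular vectors, and let $U'$ be an independent copy of $U$. Then $\|UU'^{\mathsf T}\|_*\ge\frac12c_1\sqrt n\,\|U'P\|_*$. A second application of (13) gives $c_3\in(0,1)$ with
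$$\mathbb P\big[\|UU'^{\mathsf T}\|_*<c_3n^2\big]\le e^{-c_3n^2}. \tag{14}$$

Let $c_4$ be the constant of Theorem 4.1 for $\delta=c_3$ and $H=2/c_3$. Put
$$S_1=\lceil S/c_4\rceil,\qquad r=\lfloor n/S_1\rfloor,\qquad N_1=\big\lfloor S_1e^{c_3n^2/(2S_1)}\big\rfloor .$$
If $c$ is small enough, the assumptions give $S_1\le n$ and $N\le N_1$. Moreover $n^2\le HS_1\ln(eN_1/S_1)$.

For $j\le N_1$ let $a_j=U_jU_j'^{\mathsf T}/(rn)$, where $U_j$ and $U_j'$ are independent $n\times r$ sign matrices. Then $\|a_j\|_*\le1$. Each signed sum of $S_1$ of the $a_j$ has the law of $UU'^{\mathsf T}/(rn)$ with $k=rS_1\in[n/2,n]$.

There are at most $(2eN_1/S_1)^{S_1}<e^{c_3n^2}$ such sums. By (14), with positive probability all of them have nuclear norm at least $c_3n/r\ge c_3S_1$. Apply Theorem 4.1 and keep $N$ of the resulting columns. ∎

## References

[1] H. B. Petersen and P. Jung, Robust instance-optimal recovery of sparse signals at unknown noise levels, arXiv:2008.08385.

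[2] A. Belloni, V. Chernozhukov and L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, *Biometrika* 98 (2011).

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.* 10 (2010).

[5] S. Dirksen, G. Lecué and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[6] Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn, Restricted isometry property for general p-norms, arXiv:1407.2178.

[7] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, Allerton Conference, 2008.

[8] P. Abdalla, Robust sparse recovery with sparse Bernoulli matrices via expanders, arXiv:2112.14148.

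[9] A. Backurs, P. Indyk, E. Price, I. Razenshteyn and D. Woodruff, Nearly-optimal bounds for sparse recovery in generic norms, with applications to k-median sketching, arXiv:1504.01076.

[10] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317, 1988.

[11] G. Schechtman, Two observations regarding embedding subsets of Euclidean spaces in normed spaces, *Adv. Math.* 200 (2006).

[12] B. Klartag and R. Vershynin, Small ball probability and Dvoretzky's theorem, *Israel J. Math.* 157 (2007).

[13] E. Gluskin and V. Milman, Geometric probability and random cotype 2, Lecture Notes in Math. 1850, 2004.

[14] J. Arias-de-Reyna, K. Ball and R. Villa, Concentration of the distances in finite dimensional normed spaces, *Mathematika* 45 (1998).

[15] J. Bourgain and S. Szarek, The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization, *Israel J. Math.* 62 (1988).

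[16] P. Youssef, Restricted invertibility and the Banach–Mazur distance to the cube, *Mathematika* 60 (2014).

[17] J. Elton, Sign-embeddings of $\ell_1^n$, *Trans. Amer. Math. Soc.* 279 (1983).

[18] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best k-term approximation, *J. Amer. Math. Soc.* 22 (2009).

[19] A. Bourrier, M. Davies, T. Peleg, P. Pérez and R. Gribonval, Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems, *IEEE Trans. Inform. Theory* 60 (2014).

[20] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[21] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).

[22] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

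[24] W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* 102 (1975).

[25] S. Bobkov, On Milman's ellipsoids and M-position of convex bodies, Contemp. Math. 545, 2011.

[26] B. Klartag, On convex perturbations with a bounded isotropic constant, *Geom. Funct. Anal.* 16 (2006).

[27] M. Talagrand, Intersecting random half cubes, *Random Structures Algorithms* 15 (1999).
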